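# Correct Reuse of Random Choices, and the Cost of Naming Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Metropolis–Hastings sampler for a probabilistic program builds each new run from the values of the previous one. The standard way to decide which old value goes where is to name every random choice and match equal names. We ask which reuse rules are correct, and whether anything is lost by using names.

Our first result concerns discrete programs in which every draw has at least four possible values. A deterministic reuse rule is correct with the usual acceptance ratio, for all observations and all per-draw proposals, if and only if it comes from a symmetric relation on execution prefixes that is one-to-one on every pair of runs. Naming schemes are the case in which this relation is an equivalence.

Our second result shows that this special case can be very costly. We give explicit programs with $N$ draws on which a correct rule mixes in $O(N^6)$ steps, while name-based samplers need $2^{\Omega(N^{1/4})}$ steps under every naming scheme. The lower bound assumes that each proposal is one re-execution, in which values are drawn from the prior or transformed one at a time in a prior-preserving way. Up to $cN^{1/4}/\log N$ further values may be set arbitrarily, for a constant $c>0$.

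## 1 Introduction

Many probabilistic programming systems perform inference by running the program again and again, reusing most of the random choices of the last accepted run. When the control flow is random, two runs may make different choices in different orders. The sampler must then decide which old value belongs to each new draw.

Hur, Nori, Rajamani and Samuel [7] showed that a careless decision gives the wrong distribution, and they proved one decision correct. Their sampler InferX pairs the $i$-th draw of a variable with the $i$-th draw of that variable in the previous run. Other samplers use the position in the trace [3], or the call stack and loop counters [16]. Each of these is a *naming scheme*: a run computes a name for every draw from its own history, and draws with equal names are paired.

Two questions remain. Which reuse rules are correct? And if some correct rule makes inference fast, can a sufficiently clever naming scheme always do as well?

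Theorem 4.1 answers the first question for discrete programs with at least four values per draw. A rule is correct with the InferX acceptance ratio, for all observations and per-draw proposals, exactly when it is an *alignment*. This is a symmetric, one-to-one pairing of draws that depends only on the two histories preceding them. A correct rule therefore cannot inspect the value that it is about to reuse, or anything that came after it. However, it may examine the two histories together, and it need not be transitive.

Theorem 5.1, our main result, answers the second question negatively. We give programs on which a simple alignment mixes in polynomial time and every naming scheme needs $2^{\Omega(N^{1/4})}$ steps. The names may be arbitrary functions of the history, chosen with full knowledge of the posterior. The sampler may also reparameterize each draw in a prior-preserving way and overwrite a block of values, provided that each proposal is a single re-execution.

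## 2 Overview

We begin with two programs on which the choice of names matters, and then explain how a rule can do better than names. All draws in this section are fair coins. A run is *valid* if it passes its observe statements. In each example we flip the first draw $z$ from 0 to 1, copy old values where the rule supplies them, and draw the other values afresh.

**Example 1 (lists fail).**

```
z ~ Bernoulli(0.5);
for i = 1..n do
  for j = 0..z do { x ~ Bernoulli(0.5); if (j == 0) observe(x); }
```

If draws are named by the loop counters $(i,j)$, the new run is always valid. With per-variable lists, the observed draws move to positions $1,3,\dots,2n-1$ of a list that has only $n$ entries. The new run is valid with probability $2^{-\lfloor n/2\rfloor}$.

**Example 2 (loop counters fail).**

```
z ~ Bernoulli(0.5);
for i = 1..2n do
  if (i mod 2 == z) { x ~ Bernoulli(0.5); observe(x); }
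```

Here lists always give a valid run, while loop counters do so with probability $2^{-n}$. Neither scheme dominates the other, but both examples can be cured by better names.

**Example 3 (two histories).** Suppose that branch $z=0$ draws $a,x,y,d$ in this order and observes $(x,y)=(0,1)$. Branch $z=1$ draws $d,x,y,a$. It observes $(x,y)=(1,0)$ if $a=d=1$, and $(x,y)=(0,1)$ otherwise.

The natural rule keeps $a$ and $d$, and exchanges $x$ with $y$ when $a\wedge d$ holds. At the moment when $x$ is drawn, $a$ is in the history of branch 0 and $d$ is in the history of branch 1. So this rule is an alignment, although neither run can evaluate it alone.

To imitate it with names, branch 0 would have to order two names knowing only $a$, and branch 1 would have to order them knowing only $d$. The two orders must differ exactly when $a\wedge d$ holds. This is the CHSH game [4], which such players win in at most three cases out of four. The alignment wins every time, like the box of Popescu and Rohrlich [13].

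**From the example to a lower bound.** The game alone proves nothing, because names need not respect the roles of variables. Every valid run in Example 3 contains two free draws, one draw that its history forces to be 0, and one forced to be 1. Naming the draws accordingly makes the switch succeed.

Our program excludes all such devices. Branch 1 starts by drawing a pattern $d\in\{0,1\}^m$, which determines how tightly each later draw is constrained. It then makes those draws in order, from the most constrained to the least. We show that a stored collection of values can almost never satisfy two different patterns, whatever the names. Branch 0 draws $d$ last, so it must store its values without knowing which pattern they should suit.

## 3 Probabilistic Programs

We use the imperative language of [7], with arrays and with discrete distributions. A failed observe statement marks the run as invalid but does not stop it. We assume that execution terminates with probability 1.

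**Nodes and runs.** The history of an execution is the sequence of values drawn so far. It is a *node* if the program goes on to another draw, and a *run* if the program terminates. The draw at node $u$ has distribution $\Delta_u$, with countable support $V_u$.

We write $u\prec s$ if the run $s$ passes through $u$, and $s[u]$ for the value that $s$ draws there. We also set $s[\bot]=\bot$, where $\bot$ is not a value. The prior probability of a run is
$$p(s)=\prod_{u\prec s}\Delta_u(s[u]).$$
The posterior $\pi$ is $p$ conditioned on the set $\Omega$ of valid runs.

**Reuse rules.** A *reuse rule* $\rho$ takes the complete previous run $s$ and a node $v$ of the new run. It returns a node $\rho(s,v)\prec s$ whose value is to be perturbed, or $\bot$ to request a fresh value.

An *alignment* is a symmetric relation $\sim$ on nodes such that each node is related to at most one node of any run. It induces the rule in which $\rho(s,v)$ is the node of $s$ related to $v$, or $\bot$ if there is none.

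A *naming scheme* assigns a name $\nu(u)$ to every node, with no name repeated along a run. Equality of names is an alignment. Conversely, an alignment that is an equivalence relation is a naming scheme, with its classes as names. InferX names a draw by its variable and the number of earlier draws of that variable.

## 4 Algorithm

A *proposal* specifies a distribution $q_v(a,\cdot)$ with support $V_v$, for each node $v$ and each old value $a$, including $a=\bot$. We consider only proposals under which the new run terminates with probability 1. Put
$$r_v(a,b)=\frac{q_v(a,b)}{\Delta_v(b)}.$$
Algorithm 1 is one step of InferX, with the lists replaced by an arbitrary rule. The factors for reused, fresh and leftover values are those of [7].

```
Algorithm 1  Step(P, ρ, q, s)
Input:  a program P, a reuse rule ρ, a proposal q, a valid run s.
Output: the next run.

1: t := [ ];  β := 1
2: while t is a node do
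3:     v := t;  u := ρ(s, v);  c ~ q_v(s[u], ·)
4:     β := β / r_v(s[u], c)
5:     if u ≠ ⊥ then { β := β × r_u(c, s[u]);  mark u }
6:     t := t ++ [c]
7: for each unmarked u ≺ s do  β := β × r_u(⊥, s[u])
8: if t is valid and Bernoulli(min(1, β)) then return t else return s
```

We call $\rho$ *correct* if, for every nonempty set $\Omega$ of runs declared valid and every proposal, the empirical frequencies of the chain converge almost surely to $\pi$ from every valid start. Thus a correct rule keeps working when the observations or the proposals change.

**Theorem 4.1.** *Every rule induced by an alignment is correct, and its chain is reversible. Conversely, if $|V_u|\ge4$ at every node, then every correct rule is induced by an alignment.*

The proof is in Appendix A. The theorem concerns the ratio computed by Algorithm 1. Other rules can be repaired by running them in reverse and computing a different ratio.

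## 5 Evaluation

We now compare alignments with names analytically, on one family of programs. The *mixing time* of a chain is the number of steps after which it is within total variation distance $1/4$ of $\pi$, from every valid start.

**The program.** For an integer $m$, let
$$R=8m,\qquad L=2m^3,\qquad N=1+m+2mL.$$
The program $P_m$ in Figure 1 makes $N$ draws, each uniform on $\Sigma=\{0,\dots,R-1\}$. For $1\le g\le m$, the variable `d[g]` holds one value, and `a[g]` and `x[g]` are blocks of $L$ values drawn from left to right. The function `bits` reduces the entries of a block modulo 2. All loops visit $g$ in increasing order.

```
draw z;
if (z == 0) {
    for each g do draw a[g];
    for each g do draw x[g];
    for each g do draw d[g];
} else {
    for each g do draw d[g];
    for each g with d[g] == 0 do draw x[g];
    for each g with d[g] != 0 do draw x[g];
    for each g with d[g] != 0 do draw a[g];
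    for each g with d[g] == 0 do draw a[g];
}
observe(z <= 1);
for each g do {
    observe(d[g] <= 1);
    observe(every entry of x[g] is less than 2(m+g));
    observe(bits(a[g]) has exactly L/2 ones);
    if (z == 1 && d[g] == 1) observe(bits(x[g]) == bits(a[g]));
    else observe(bits(x[g]) is L/2 zeros followed by L/2 ones);
}
return z;
```

**Figure 1.** The program $P_m$. We call its two branches 0 and 1.

**The alignment.** Two nodes are related when they assign the same variable or array entry, with one exception. Suppose that $u$ assigns `x[g][i]` in branch 0, that $v$ assigns `x[g][j]` in branch 1, and that `d[g]` is nonzero in the history $v$. Then $u$ and $v$ are related if and only if $j=\sigma(i)$. Here $\sigma(1),\dots,\sigma(L)$ lists the positions of the even entries of `a[g]` in the history $u$, followed by the positions of its odd entries, each in increasing order.

Since $\sigma$ is a permutation, this relation is a bijection between the nodes of any two runs. It is therefore an alignment, and it is computable in polynomial time. We use it with the *lazy proposal*, which keeps the old value with probability $1-1/N$ and otherwise draws a uniform one.

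**Name-based samplers.** A *scheme* is a naming scheme $\nu$ together with a permutation $\psi_u$ of $\Sigma$ for each node $u$. A *database* $\omega$ has one cell for each name, holding an element of $\Sigma$. A scheme *reads* a run from $\omega$ by taking the value $\psi_u(\omega(\nu(u)))$ at each node $u$ that it reaches.

A *$k$-database step* from a valid run $s$ has the following form.

1. Choose two schemes, possibly equal and possibly at random, independently of $s$.
2. Choose $\omega$ uniformly among the databases from which the first scheme reads $s$.
3. Overwrite at most $k$ cells of $\omega$, by any method.
4. Read a run $t$ with the second scheme.
5. Decide, by any method, to stay at $s$ or to move to $t$. Moving is allowed only if $t$ is valid.

Single-site lightweight Metropolis–Hastings [16], with any names and any proposal at the chosen site, is a 1-database step.

Algorithm 1, with any names, uniform fresh values and doubly stochastic matrices $q_v$, is a 0-database step. Indeed, Birkhoff's theorem writes each $q_v$ as the law of a random permutation $\psi_v$, and these permutations can be chosen independently. This includes InferX with symmetric perturbations and fresh values from the prior.

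**Theorem 5.1.** *For all sufficiently large $m$, the two branches of $P_m$ have posterior probability $1/2$ each, and the following hold.*

*(a) Algorithm 1, with the alignment above and the lazy proposal, has mixing time $O(N^6)$.*

*(b) A $k$-database step started from $\pi$ changes the branch with probability at most $m^{6k+2}\,2^{-m/9}$. If $k\le m/(120\log_2m)$, every chain of $k$-database steps that preserves $\pi$ has mixing time at least $\frac14\,2^{m/20}=2^{\Omega(N^{1/4})}$.*

The proof is in Appendix B. It uses only the distribution of the database before the step. The bound therefore also covers samplers that keep unused values from older runs, if their stationary database is uniform conditioned on validity.

## 6 Related work

Wingate, Stuhlmüller and Goodman [16] introduced the database of named random choices. Hur et al. [7] gave a correctness proof for per-variable lists, and Borgström et al. [3] gave one for positional reuse in a higher-order language. The first half of Theorem 4.1 rests on the same cancellation as the proof in [7]. We know of no earlier converse.

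It is well known that names affect efficiency, and Examples 1 and 2 only illustrate this. Kiselyov [8] describes failures of the lightweight method. Tolpin et al. [15] design an alternative addressing scheme, and Lundén et al. [10] use static analysis to improve reuse. Cusumano-Towner et al. [5] translate traces between programs along a correspondence of addresses. Recent work lowers the cost of re-execution [12, 17], and Qin [14] bounds the convergence of a given trans-dimensional chain. To our knowledge, no earlier result separates a reuse rule from all naming schemes at once.

Involutive MCMC [1, 6] allows general transformations of traces and can express our alignment. It lies outside the lower bound, as does the use of informed proposals at every draw. Theorem 5.1 shows that such generality can be needed even for a move that only copies values and uses the ordinary acceptance ratio.

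Example 3 adapts the CHSH game [4, 13]. Testing one party against many settings of the other, as we do in Appendix B, is in the spirit of monogamy arguments for nonlocal correlations [11]. The gap between coupling distributions in pairs and coupling them all at once is studied for single draws by Angel and Spinka [2].

## 7 Summary

For discrete programs with at least four values per draw, the reuse rules that are correct under the InferX ratio, for all observations and proposals, are exactly the alignments. Names add transitivity, which correctness does not require. On the programs $P_m$, it raises the mixing time from polynomial to $2^{\Omega(N^{1/4})}$ for the database samplers of Section 5.

These programs were built for the separation, and they become easy if one may rewrite them or guide every draw. They also rely on the two branches making their draws in different orders. We leave open whether an alignment that preserves the order of draws can have a superpolynomial advantage over all naming schemes.

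## A Proof of Theorem 4.1

Given runs $s$ and $t$, say that $v\prec t$ *uses* $u\prec s$ if $\rho(s,v)=u$. Define
$$F(s,t)=\prod_{v\prec t}r_v\big(s[\rho(s,v)],\,t[v]\big),$$
$$G(s,t)=\prod_{v\text{ uses }u}r_u\big(t[v],s[u]\big)\prod_{u\prec s\text{ unused}}r_u\big(\bot,s[u]\big).$$
Algorithm 1 proposes $t$ with probability $p(t)F(s,t)$ and computes $\beta=G(s,t)/F(s,t)$. Hence its transition matrix $K$ satisfies, for distinct valid runs,
$$p(s)K(s,t)=p(s)p(t)\min\{F(s,t),G(s,t)\}>0.\tag{1}$$

### A.1 Alignments are correct

For an alignment, $v$ uses $u$ exactly when $\rho(t,u)=v$, and $u$ is unused exactly when $\rho(t,u)=\bot$. Therefore $G(s,t)=F(t,s)$, and (1) is symmetric in $s$ and $t$. The chain is irreducible on $\Omega$ and reversible with respect to the probability distribution $\pi$. The ergodic theorem for countable chains gives correctness.

### A.2 Correct rules are alignments

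Assume that $\rho$ is correct and that $|V_u|\ge4$ everywhere. Every history has positive probability, so the program terminates almost surely from it. In particular, every history extends to a run.

**Lemma A.1.** *Let $s\ne t$ be runs and let $u\prec s$. Either exactly one $v\prec t$ uses $u$, and then $t[\rho(t,u)]=t[v]$, or no node of $t$ uses $u$, and then $\rho(t,u)=\bot$.*

*Proof.* Take $\Omega=\{s,t\}$. An irreducible two-state chain has limiting frequencies $\pi$ only if it satisfies detailed balance for $\pi$. By (1), every proposal satisfies
$$\min\{F(s,t),G(s,t)\}=\min\{F(t,s),G(t,s)\}.\tag{2}$$

Let $w$ be the last common node of the two runs, so that $s[w]\ne t[w]$. Let $a$ range over $\bot$ and the finitely many values in $s$ and $t$. We choose a proposal as follows.

- At each node $u\prec s$, set $q_u(a,s[u])=y_{u,a}$. These are free parameters, in $(\varepsilon,2\varepsilon)$ for $u=w$ and in $(1/4,1/3)$ otherwise.
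- At $w$ and at every later node $v$ of $t$, give the value $t[v]$ probability at least $1/2$.
- Complete these rows with positive entries, and let all other rows equal the prior.

Only finitely many nodes are affected, so the new run terminates almost surely.

The products $F(s,t)$ and $G(t,s)$ contain only factors $r_v(\cdot,t[v])$ with $v\prec t$. They are bounded below independently of $\varepsilon$. The products $G(s,t)$ and $F(t,s)$ contain only factors $r_u(\cdot,s[u])$ with $u\prec s$, and each has at least one factor with $u=w$. They are $O(\varepsilon)$.

For small $\varepsilon$, equation (2) thus gives $G(s,t)=F(t,s)$ on an open box of parameters. Both sides are monomials in the $y_{u,a}$ with positive coefficients, so their exponents agree.

In $F(t,s)$, the node $u$ contributes the single variable $y_{u,t[\rho(t,u)]}$. In $G(s,t)$, it contributes $y_{u,t[v]}$ for each $v$ that uses it, or $y_{u,\bot}$ if it is unused. Comparing these proves the lemma. ∎

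Lemma A.1 compares values, and different nodes may hold equal values. The next lemma passes from values to nodes. Say that $u$ *copies* $v$ if $t[\rho(t,u)]=t[v]$ for all runs $t$ through $v$, with at most one exception.

**Lemma A.2.** *If $u$ copies $v$, then $\rho(s,v)=u$ for every run $s$ through $u$.*

*Proof.* Fix $s$. Let $X$ consist of $s$ and the exceptional run, if there is one. Choose a run $t\notin X$ through $v$. Then $\rho(t,u)\ne\bot$, so Lemma A.1 gives a node $v'\prec t$ with $\rho(s,v')=u$.

Suppose that $v'\ne v$. Let $w$ be the later of these two nodes, and let $c$ be the value of $t$ at the earlier one. At least three values in $V_w$ differ from $c$, and $|X|\le2$. So some run $t'\notin X$ passes through $w$ with $t'[w]\ne c$. This run passes through both $v$ and $v'$, and $t'[v]\ne t'[v']$.

But $t'[\rho(t',u)]$ equals $t'[v]$ because $u$ copies $v$, and it equals $t'[v']$ by Lemma A.1 applied to $s$ and $t'$. This contradiction shows that $v'=v$. ∎

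Define $u\sim v$ to mean that $\rho(s,v)=u$ for some run $s$. In that case Lemma A.1 shows that $u$ copies $v$, the possible exception being $t=s$. By Lemma A.2, $\rho(s,v)=u$ for *every* run $s$ through $u$. It follows that each run contains at most one node $u$ with $u\sim v$, and that $\sim$ induces $\rho$.

Finally, if $u\sim v$, then $s[\rho(s,v)]=s[u]$ for every $s$ through $u$. This says that $v$ copies $u$, and Lemma A.2 gives $v\sim u$. So $\sim$ is an alignment, which proves Theorem 4.1. ∎

**Remark.** Four values are needed only to avoid the case $s=t$. If one also requires $\beta=1$ whenever a run proposes itself, then Lemma A.1 holds for $s=t$ as well. There are then no exceptions, and two values per draw suffice.

## B Proof of Theorem 5.1

Throughout, $m$ is sufficiently large. In particular, $NR\le m^6$.

Let $\Omega_0$ and $\Omega_1$ be the valid runs of the two branches. For $s\in\Omega_0$, let $\phi(s)$ be the run obtained by setting $z=1$ and copying every other value along the alignment. This keeps `a` and `d`. When `d[g]` is 1, it permutes `x[g]` so that its bits become those of `a[g]`. The permutation is determined by `a[g]`, so $\phi$ is a bijection from $\Omega_0$ to $\Omega_1$.

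All runs have prior probability $R^{-N}$. Hence $\pi$ is uniform on $\Omega_0\cup\Omega_1$, and each branch has probability $1/2$.

### B.1 The alignment mixes rapidly

The lazy proposal is symmetric and every draw is paired, so $\beta=1$. If two valid runs disagree on at most two aligned pairs, then
$$K(s,t)\ge(1-1/N)^N(NR)^{-2}\ge\eta,\qquad\text{where }\eta=\frac1{4N^2R^2}.$$
Also $K(s,s)\ge1/4$.

Write each entry of `a` and `x` as twice its *height* plus its bit. A run in $\Omega_0$ is given by the following independent coordinates:

- a height in $\mathbb Z_{4m}$ for each entry of `a`;
- a height in $\mathbb Z_{m+g}$ for each entry of `x[g]`;
- an element of $\mathbb Z_2$ for each `d[g]`;
- a word `bits(a[g])` with $L/2$ ones, for each $g$.

The product $\Gamma$ of these cyclic groups and $m$ symmetric groups $S_L$ acts transitively on $\Omega_0$. Call a shift of one cyclic coordinate, or a transposition of two bits in one word, *elementary*. An elementary move changes at most two draws. Every element of $\Gamma$ is a product of at most $(N-1)+mL\le2N-2$ elementary moves.

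For a real function $f$ on valid runs, let
$$\mathcal E(f)=\tfrac12\sum_{s,t}\pi(s)K(s,t)\big(f(s)-f(t)\big)^2,\qquad\delta^2=4\mathcal E(f)/\eta.$$
Let $S$ be uniform on $\Omega_0$. If $h$ is elementary or $h=\phi$, then $K(s,hs)\ge\eta$ for all $s\in\Omega_0$, and so $\|f(S)-f(hS)\|_2\le\delta$. Elementary moves preserve the law of $S$, so the triangle inequality gives
$$\|f(S)-f(\gamma S)\|_2\le(2N-2)\delta\qquad\text{for every }\gamma\in\Gamma.$$

For uniform $\gamma$, the runs $S$ and $\gamma S$ are independent and uniform on $\Omega_0$. Applying $\phi$ to each of them independently with probability $1/2$ gives two independent samples from $\pi$, and adds at most $2\delta$ to the bound. Thus $2\operatorname{Var}_\pi f\le(2N\delta)^2$, that is,
$$\operatorname{Var}_\pi f\le32N^4R^2\,\mathcal E(f).$$

The spectral gap is therefore at least $1/(32N^4R^2)$. All eigenvalues are at least $-1/2$, since $K(s,s)\ge1/4$. A reversible chain with absolute spectral gap $\lambda$ has mixing time at most $\lceil\lambda^{-1}\ln(4/\pi_{\min})\rceil$ [9, Chapter 12]. As $\pi_{\min}\ge R^{-N}$, this is $O(N^5R^2\log R)=O(N^6)$, which proves part (a). ∎

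### B.2 A database rarely satisfies both branches

Here we omit the draw of $z$ and regard the branches $z=0$ and $z=1$ as two programs, each with $n=N-1$ draws. Give each of them an arbitrary scheme, and let both read the same uniformly random database. Let $A$ and $B$ be the events that branch 0 and branch 1 read valid sequences. Each has probability $Z=|\Omega_0|R^{-n}$.

Call the $2mL$ draws of `a` and `x` the *body* of a branch. Let $Z_0$ be the probability that the body of branch 0 meets its constraints. Then
$$Z=\Big(\frac2R\Big)^mZ_0,\qquad Z_0=W\Big(2^{-L}\tbinom L{L/2}\Big)^m\ge\frac W{(L+1)^m},\qquad W=\prod_{g=1}^m\Big(\frac{m+g}R\Big)^L.$$

For $d\in\{0,1\}^m$, let $E_d$ be the event that the first $m$ draws of branch 1 read $d$. This event fixes the contents of a set $D_d$ of $m$ cells, and it has probability $R^{-m}$. Let $B_d$ be the event that branch 1, continued from the history $d$, reads a valid body. We define $B_d$ whether or not $E_d$ occurs. It depends only on cells outside $D_d$, and
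$$B=\bigcup_d(E_d\cap B_d).$$

**Lemma B.1.** *If $d\ne d'$, then $\Pr(B_d\cap B_{d'})\le We^{-L/R}$.*

*Proof.* For $B_d$ to occur, the $i$-th draw of the body must fall in a set determined by the earlier draws. The size $c_i(d)$ of that set is shown below, in program order. We ignore the requirement that `bits(a[g])` has $L/2$ ones.

| Draw | Constraint | $c_i(d)$ |
|---|---|---|
| entry of `x[g]`, $d_g=0$ | bounded height, prescribed bit | $m+g$ |
| entry of `x[g]`, $d_g=1$ | bounded height | $2(m+g)$ |
| entry of `a[g]`, $d_g=1$ | bit prescribed by `x[g]` | $4m$ |
| entry of `a[g]`, $d_g=0$ | none | $8m$ |

The sequence $c(d)$ is nondecreasing, it is constant on blocks of length $L$, and $\prod_i(c_i(d)/R)=W$. It also determines $d$, because $m+g$ occurs in it exactly when $d_g=0$.

Let $\ell$ be the last position of the first block on which $c(d)$ and $c(d')$ differ. By symmetry, assume that $c_\ell(d)<c_\ell(d')$. Reveal the cells read by the first $\ell$ draws of the body for $d$. These draws fall in their sets with probability $\prod_{i\le\ell}(c_i(d)/R)$.

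Condition on the revealed cells and run the body for $d'$. Call a draw *fresh* if its cell is not one of those $\ell$ cells. Given the past, a fresh draw is uniform. Hence
$$M=\prod_{i\text{ fresh}}\frac R{c_i(d')}\,\mathbf 1[\text{draw }i\text{ falls in its set}]$$
has conditional expectation 1.

Names are not repeated, so at most $\ell$ draws are not fresh. The factors $R/c_i(d')$ are at least 1 and nonincreasing in $i$. On the event $B_{d'}$ we therefore have $M\ge\prod_{i>\ell}(R/c_i(d'))$. Markov's inequality now gives
$$\Pr(B_d\cap B_{d'})\le\prod_{i\le\ell}\frac{c_i(d)}R\prod_{i>\ell}\frac{c_i(d')}R=W\Big(\frac{c_\ell(d)}{c_\ell(d')}\Big)^L\le W\Big(1-\frac1R\Big)^L.\qquad∎$$

**Corollary B.2.** *For every event $C$, we have $\sum_d\Pr(C\cap B_d)\le\Pr(C)+Z_0$.*

*Proof.* If $\kappa$ of the events $B_d$ occur, then $\kappa\le1+\kappa(\kappa-1)$. So the sum is at most $\Pr(C)+\sum_{d\ne d'}\Pr(B_d\cap B_{d'})$. Since $L/R=m^2/4$, the last sum is at most $4^m(L+1)^me^{-m^2/4}Z_0\le Z_0$. ∎

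If the body of branch 0 never read a cell of $D_d$, the corollary would finish the argument. However, a scheme may use those cells early in order to learn $d$. The next proof shows that reading many of them is too expensive, while reading few of them gains too little.

**Lemma B.3.** *For any two schemes, $\Pr(A\cap B)\le2^{-m/9}Z$.*

*Proof.* Given $d$, call a draw in the body of branch 0 a *peek* if its cell lies in $D_d$. Put $j=\lceil m/(8\log_2m)\rceil$. We split each event $A\cap E_d\cap B_d$ according to the number of peeks.

*At least $j$ peeks.* Fix $d$, and let $\mu$ be the uniform distribution on valid sequences of branch 0. For a draw of `d[g]`, we have $\mu(s_i\mid s_{<i})=1/2$. For a body draw, we have $\mu(s_i\mid s_{<i})\le1/m$, because its height is independent of the past and uniform on at least $m$ values.

For a valid sequence $s$, let $I(s)$ be the set of positions whose names lie in $D_d$. Then $|I(s)|\le m$. Call $s$ *compatible* if its values at these positions are those dictated by $E_d$. Given $E_d$, an incompatible sequence is never read, and a compatible one is read with probability
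$$R^{-n+|I(s)|}=Z\prod_{i\in I(s)}R\,\mu(s_i\mid s_{<i})\prod_{i\notin I(s)}\mu(s_i\mid s_{<i}).$$
If $s$ has at least $j$ peeks, the first product is at most $(R/2)^m(2/m)^j$.

The second product sums to at most 1 over compatible valid sequences. Indeed, it is the probability of obtaining $s$ from the process that takes the dictated value whenever the next name lies in $D_d$, draws from the conditional law of $\mu$ otherwise, and stops if it leaves the support of $\mu$.

Multiplying by $\Pr(E_d)=R^{-m}$ and summing over the $2^m$ patterns bounds this case by $(2/m)^jZ$.

*Fewer than $j$ peeks.* For a set $J$ of body positions, let $C_J$ be the event that branch 0 can obtain a valid body by choosing the values at $J$ freely and reading the others from the database. There are $Z_0R^{2mL}$ valid bodies, and each is obtainable with probability $R^{-2mL+|J|}$. Hence $\Pr(C_J)\le R^{|J|}Z_0$.

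Let $C_{J,d}\subseteq C_J$ be the event that this can be done without reading any cell of $D_d$. If $A$ occurs and its set of peeks is $J$, then $C_{J,d}$ occurs. Both $C_{J,d}$ and $B_d$ depend only on cells outside $D_d$, so their intersection is independent of $E_d$. By Corollary B.2,
$$\sum_d\Pr(E_d\cap B_d\cap C_{J,d})\le R^{-m}\sum_d\Pr(B_d\cap C_J)\le2R^{|J|}R^{-m}Z_0=2R^{|J|}\,2^{-m}Z.$$
There are at most $N^{j-1}$ sets with $|J|<j$, and $(NR)^{j-1}\le m^{6(j-1)}\le2^{3m/4}$. So this case contributes at most $2\cdot2^{-m/4}Z$.

Adding the two cases gives
$$\Pr(A\cap B)\le\Big(2^{-\frac m8\left(1-\frac1{\log_2m}\right)}+2\cdot2^{-m/4}\Big)Z\le2^{-m/9}Z.\qquad∎$$

### B.3 Database steps rarely change the branch

The two schemes of a database step are independent of the current run, so we may fix them. If the current run has law $\pi$, then $\omega$ is a uniform database conditioned on the first scheme reading a valid run. This conditioning event has probability $2Z/R$.

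Suppose that the step moves from branch 0 to branch 1. Then $\omega$ lies in the event $A$ of the first scheme. Moreover, at most $k$ draws of the new run read overwritten cells. So for some set $J$ of at most $k$ positions, $\omega$ lies in the following event $B^J$: the second scheme can obtain a valid sequence of branch 1 by choosing the values at $J$ freely and reading the others from $\omega$.

Modify the second scheme by giving the draws at positions in $J$ new names, used nowhere else. If $\omega\in B^J$, the new cells hold suitable values with probability at least $R^{-k}$. Lemma B.3, applied to the modified scheme, gives
$$\Pr(A\cap B^J)\le R^k\,2^{-m/9}Z.$$

There are at most $N^k$ sets $J$. Dividing by $2Z/R$ shows that the step moves from branch 0 to branch 1 with probability at most $\frac R2(NR)^k2^{-m/9}$. Lemma B.3 allows arbitrary schemes on both sides, so the same argument bounds the opposite direction. The total is at most
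$$R(NR)^k\,2^{-m/9}\le m^{6k+2}\,2^{-m/9}.$$

For $k\le m/(120\log_2m)$, this is at most $2^{-m/20}$. A stationary chain of such steps therefore changes branch within $T$ steps with probability at most $T\,2^{-m/20}$. If $T$ is the mixing time, then from every start the chain is in the opposite branch at time $T$ with probability at least $1/4$. Hence $T\ge\frac14\,2^{m/20}$, which proves part (b). ∎
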